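# Complementary&Competitive Influence Maximization: Constant Factors for Ten Priority Orders on Subcritical Networks, and a Conditionally Optimal Dependence on the Budget

Claude

*Autonomous unpublished manuscript*

***Abstract*—**In the C²IM problem of Shi et al., $k$ assistant nodes boost an ally cascade and counter a rival cascade. Ties among four states are resolved by a priority order. Their PR-IMM algorithm has ratio $1-1/e-\varepsilon$ for the three orders whose objective is monotone and submodular. For the other monotone orders their guarantees are data-dependent. We give one algorithm for ten orders. On the original three it has the same ratio, and the factor $n+m$ in the time bound drops to $n$. On seven non-submodular orders it has ratio $(1-1/e-\varepsilon)\prod_{j\ge1}(1-\rho^j)$, provided the unboosted probabilities entering each node from non-seeds sum to at most $\rho<1$. Boosted probabilities are unrestricted. When both parts of the objective have positive weight, these seven orders have no polynomial-time constant ratio at $\rho=1$ under randomized ETH. On general networks only the original three orders have one. Finally, under randomized SETH and with positive weight on the ally, no constant ratio is attainable in time $(kn)^{1-\delta}$, even on sparse instances that our algorithm solves in time $kn^{1+o(1)}$ for its ten orders.

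## I. Introduction

Suppose a rumor reaches a user through two friends at the same moment. If a correction wins ties against the rumor, converting one friend protects the user. If the rumor wins ties, both friends must be converted, and the objective is no longer submodular. The same happens when a boosted message loses ties to its ordinary version.

Shi et al. [1] study all 24 priority orders in their Complementary&Competitive IC (C²IC) model. Their main guarantee [1, Theorem 3] concerns the three monotone submodular (M-S) orders. It gives ratio $1-1/e-\varepsilon$ in time
$$O\Big(\frac{EPT}{OPT}(k+\ell)(n+m)\varepsilon^{-2}\log n\Big),$$
where $EPT$ is the expected cost of one reverse sample and $n^{-\ell}$ is the failure probability. For the monotone non-submodular (M-nS) orders, their ratio depends on the data and has no a priori lower bound.

Our contributions are as follows.

- We extend the worst-case guarantee to seven M-nS orders, on networks whose unboosted in-weight $\rho$ is below 1 (Theorem 1). The boosted cascade may be arbitrarily viral. The same algorithm handles the M-S orders on all networks, with $n$ in place of $n+m$.
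- We show that the factor $k$ in the running time is necessary under randomized SETH, when the ally has positive weight (Theorem 2). For classical influence maximization this factor was recently removed [2], [3].
- We show that $\rho=1$ is the exact threshold for a constant ratio in the seven new orders, under randomized ETH and with both weights positive (Theorem 3).

**TABLE I. Approximability for a fixed weight $0<\lambda<1$**

| Orders | Number | $\rho<1$ | General networks |
|---|---|---|---|
| M-S | 3 | $1-1/e-\varepsilon$ | $1-1/e-\varepsilon$ |
| Other separated orders (Section II) | 7 | $(1-1/e-\varepsilon)\prod_{j\ge1}(1-\rho^j)$ | no constant, even at $\rho=1$ (ETH) |
| Others with $C_r\succ C_r^-$ or $C_a\succ C_a^+$ | 11 | left open | no constant, even at $\rho=1$ (ETH) |
| Remaining orders | 3 | left open | no constant (NP-hard) |

*Earlier work.* We use reverse sampling [4], [5] and the PR-sketches of [1]. Replacing $n+m$ by $n$ needs only a standard sampling analysis and a linear-time gain computation. Our surrogate objective counts the nodes that a single assistant can convert. Such surrogates appear in sandwich algorithms [6] for boosting [7] and for node blocking [8], where their quality is data-dependent. Dominator trees were used to evaluate single blockers in [9]. The new step here is an a priori bound on the quality of the surrogate in the presence of timing, competition and boosting. Bounding the probability of complementarity was proposed for immunization in [10], and hardness for another multi-cascade model appears in [11].

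SETH was applied to dynamic influence maximization in [12]. Our static lower bound borrows low-degree encodings from [13], [14] and local list decoding from [15].

## II. Influence Spread Model

### A. C²IC Model

The network $G=(V,E)$ has $n$ nodes and $m$ directed edges, with probabilities $p_e\le p_e^+$. The ally seeds $S_a$ and rival seeds $S_r$ are disjoint. An assistant set $S$ contains no seed.

In a *realization*, each edge is independently *live* with probability $p_e$, *live-upon-boost* with probability $p_e^+-p_e$, and *dead* otherwise. At time 0 the seeds take states $C_a$ and $C_r$. One step after activation, a node offers its state along its live out-edges. A node in state $C_a^+$ also uses its live-upon-boost out-edges. An inactive node that receives offers permanently adopts the highest one in the priority order $\succ$. An assistant changes an adopted $C_a$ to $C_a^+$ and an adopted $C_r$ to $C_r^-$.

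Call an order *separated* if $C_r$ and $C_r^-$ are adjacent and it is not the case that $C_a\succ C_r\succ C_a^+$. Write $C_R$ for either rival state. The separated orders follow five patterns:
$$C_a^+\succ C_a\succ C_R,\qquad C_a^+\succ C_R\succ C_a,\qquad C_R\succ C_a^+\succ C_a,$$
$$C_a\succ C_a^+\succ C_R,\qquad C_R\succ C_a\succ C_a^+ .$$
Each pattern gives two orders. The three M-S orders are the separated orders with $C_a^+\succ C_a$ and $C_r^-\succ C_r$. The other seven are M-nS in [1]. In every separated order,
$$C_a\succ C_R\quad\text{implies}\quad C_a^+\succ C_R. \tag{1}$$
The order is separated in the rest of this section and in Sections IV and V.

### B. Augmented Realization

Fix a realization. The *base process* is the process with $S=\emptyset$. Let $t(x)$ be its activation time for $x$, which is the live distance from the seeds. Let $A$ and $B$ be the sets of nodes with base state $C_a$ and $C_r$. A reached node belongs to the side with the nearer seed set, and ties follow the priority.

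A *parent* of a reached node $x$ is a node $y$ with $(y,x)$ live and $t(y)=t(x)-1$. A *trail* to $x$ is a live path of length $t(x)$ to $x$ from the seeds of its side. Equivalently, it starts at a seed, moves from parent to child, and stays on one side. We say that $S$ *cuts* $x$ if $x$ is reached and $S$ meets every trail to $x$. The description by distances gives the following fact.

**(T)** If some edges cease to be live and a trail to $x$ survives, then $x$ keeps its time and side and gains no new trail.

The *deadline* $D(x)$ is $t(x)$ if $C_a^+$ outranks the base state of $x$, and $t(x)-1$ otherwise. For unreached nodes it is $\infty$.

Let $T(x)$ be the activation time with assistants $S$. Clearly $T(x)\le t(x)$. Call an activated node *early* if $T(x)<t(x)$, and *on time* otherwise. We regard the state of a seed as its winning offer.

***Lemma 1:***

1. The winning offer at an early node is $C_a^+$. The parents of an on-time node are on time, and every offer other than $C_a^+$ that it receives at time $t(x)$ comes from a parent.
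2. At an on-time node of $A$, the winning offer is $C_a$ or $C_a^+$. At an on-time node of $B$, it is $C_R$ or $C_a^+$, and it is $C_R$ if $C_R\succ C_a^+$.
3. A node that is offered $C_a^+$ by time $D(x)$ ends in state $C_a^+$.

*Proof:* An offer other than $C_a^+$ traces back to a seed along live edges, so it cannot arrive before $t(x)$. An early parent would make its child early. These two facts give part 1.

For part 2, induct on $t(x)$. Let $x\in A$. If $C_R\succ C_a$, all parents of $x$ lie in $A$. Otherwise some parent lies in $A$, and its offer beats $C_R$ by (1).

Let $x\in B$. If $C_a\succ C_R$, all parents lie in $B$, so $C_a$ is not offered. Otherwise some parent lies in $B$. If $C_R\succ C_a^+$, that parent offers $C_R$, and a rival state wins. In the remaining case $C_a^+\succ C_R\succ C_a$, so that parent's offer beats $C_a$.

For part 3, either $x$ is early, or the offer arrives at time $t(x)=D(x)$. In the latter case it outranks the base state, and part 2 applies. ∎

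Call $u\in A$ an *exit* for $v\notin A$ if there is a path $u=x_0,\dots,x_J=v$ of non-dead edges with $t(u)+j\le D(x_j)$ for all $j\ge1$.

***Lemma 2:***

1. Let $v\notin A$. If $C_a^+\succ C_a$, then $v$ ends in $C_a^+$ exactly when $S$ contains an exit for $v$. If $C_a\succ C_a^+$, this happens exactly when $S$ cuts an exit for $v$.
2. Suppose $v\in B$ does not end in $C_a^+$. If $C_r^-\succ C_r$, then $v$ ends in $C_r^-$ exactly when $S$ meets some trail to $v$. If $C_r\succ C_r^-$, this happens exactly when $S$ cuts $v$.

*Proof:* Tracing offers back from a node in state $C_a$ gives a trail that avoids $S$. Hence a node of $A$ that lies in $S$, or is cut by $S$, ends in $C_a^+$. If it is an exit, Lemma 1(3) carries this state to $v$.

Conversely, trace the winning $C_a^+$ offers back from $v$. If $C_a^+\succ C_a$, stop at the first node $u$ whose winning offer is $C_a$. It is an on-time node of $A\cap S$. If $C_a\succ C_a^+$, stop at the first on-time node $u$ of $A$. Then $S$ cuts $u$, since along a trail avoiding $S$ every node would be on time and would end in $C_a$.

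In both cases, each traced node $x$ other than $u$ satisfies $T(x)\le D(x)$. This is clear if $x$ is early. If $x$ is on time, then $C_a^+$ outranks its base state, by the stopping rule for $x\in A$ and by Lemma 1(2) for $x\in B$. Thus $u$ is an exit.

For part 2, all nodes on trails to $v$ are on time. None of them ends in $C_a^+$. Otherwise $C_a^+\succ C_R$, so $D=t$ on $B$, and the state would pass along the trail to $v$. These nodes therefore have rival states, and their rival offers come exactly from their parents in $B$. Induction along the trails proves the claim. ∎

## III. Problem Definition

Let $\sigma_a(S)$ be the expected number of nodes ending in $C_a$ or $C_a^+$. Let $\sigma_r(S)$ be the expected number ending in $C_r$.

***Problem 1 (C²IM [1]):*** Given $\lambda\in[0,1]$ and a budget $k$, maximize
$$h(S)=\lambda\big(\sigma_a(S)-\sigma_a(\emptyset)\big)+(1-\lambda)\big(\sigma_r(\emptyset)-\sigma_r(S)\big)$$
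over assistant sets of size at most $k$. We denote the optimum by $OPT$ and assume $OPT>0$.

Define
$$\rho=\max_{v}\sum_{u\notin S_a\cup S_r}p_{uv},\qquad \varphi(\rho)=\prod_{j\ge1}(1-\rho^j)\quad(\rho<1).$$
We call the network *subcritical* if $\rho<1$. Neither $p^+$ nor the edges leaving seeds affect $\rho$.

A *PR-sketch* [1] is obtained by searching backward from a uniformly random root along non-dead edges, without expanding seeds. Let $EPT$ be the expected number of nodes and edges examined. Running times are on a word RAM with unit-cost coin flips, after the input has been loaded.

***Theorem 1:*** Fix a separated order, $\varepsilon\in(0,1-1/e)$ and $\ell\ge1$. If the order is M-S, let $\gamma=1$. Otherwise assume $\rho<1$ and let $\gamma=\varphi(\rho)$. With probability at least $1-n^{-\ell}$, Algorithm 1 returns a feasible $S$ with
$$h(S)\ge(1-1/e-\varepsilon)\,\gamma\,OPT.$$
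Its expected running time is
$$O\Big(\frac{EPT}{\gamma\, OPT}(k+\ell)\,n\,\varepsilon^{-2}\log n\Big).$$

For example, $\varphi(1/10)>0.89$, $\varphi(1/4)>0.68$ and $\varphi(1/2)>0.28$. The factor decays exponentially in $1/(1-\rho)$, and we do not claim that this rate is optimal.

Randomized SETH says that for every $\delta>0$ there is a $w$ such that $w$-SAT on $N$ variables has no bounded-error algorithm running in time $2^{(1-\delta)N}$. Randomized ETH says that 3-SAT has no such algorithm running in time $2^{o(N)}$.

***Theorem 2:*** Assume randomized SETH. Fix any priority order and constants $\lambda,\rho_0,\kappa,\alpha,\delta\in(0,1]$. No algorithm with expected time $O((kn)^{1-\delta})$ achieves ratio $\alpha$ with probability $2/3$. This holds even on instances with
$$\rho\le\rho_0,\qquad m=O(n),\qquad k=n^{\kappa+o(1)},\qquad OPT=n^{1-o(1)}.$$

For a separated order and fixed $\rho_0<1$, $\varepsilon$ and $\ell$, Theorem 1 gives time $kn^{1+o(1)}$ on these instances. Its exponent is therefore optimal there.

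***Theorem 3:*** Fix $0<\lambda<1$.

1. Suppose $C_r\succ C_r^-$ or $C_a\succ C_a^+$. Under randomized ETH, no polynomial-time algorithm has a constant ratio, even when $\rho=1$ and $OPT\ge1$.
2. For the other three orders that are not M-S, every constant ratio is NP-hard on general networks with $OPT\ge1$.

## IV. Problem Solution for M-S Case

### A. Partial Realization Sketch

For each node $v$, define three events.

- $\mathcal F_v(S)$: $v\notin A$ and $v$ ends in $C_a^+$.
- $\mathcal K_v(S)$: $v\in B$ and the trail condition of Lemma 2(2) holds.
- $\mathcal G_v(S)=\mathcal K_v(S)\cup\big(\{v\in B\}\cap\mathcal F_v(S)\big)$.

By Lemma 1, nodes of $A$ stay with the ally, and nodes outside $B$ never end in $C_r$. By Lemma 2, all three events are increasing in $S$, and
$$h(S)=\sum_v\Big(\lambda\Pr[\mathcal F_v(S)]+(1-\lambda)\Pr[\mathcal G_v(S)]\Big).$$
We optimize the surrogate
$$L(S)=\sum_v\Big(\lambda\Pr\Big[\bigcup_{s\in S}\mathcal F_v(\{s\})\Big]+(1-\lambda)\Pr\Big[\bigcup_{s\in S}\mathcal G_v(\{s\})\Big]\Big).$$
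Always $L\le h$. For the M-S orders, Lemma 2 gives $L=h$.

***Lemma 3:*** In expected time $O(EPT)$ one can sample a set $Z$ of non-seeds such that $L(S)=n\Pr[Z\cap S\ne\emptyset]$ for every assistant set $S$.

*Proof:* Draw a PR-sketch with root $v$. Let $X=\{s:\mathcal F_v(\{s\})\}$ and $Y=\{s:\mathcal G_v(\{s\})\}$. Return $X$ with probability $\lambda$, and $Y$ otherwise. It remains to compute these sets in time linear in the sketch.

The sketch contains all parents of its non-seed nodes and all paths from exits to $v$ that meet the deadlines. A forward breadth-first search gives $t$, the sides and the deadlines. If $v\in A$, both sets are empty.

Otherwise cap the deadlines at twice the number of sketch nodes, which changes no exit. The latest time at which an offer to $x$ can be continued to $v$ within all deadlines satisfies
$$\bar D(v)=D(v),\qquad \bar D(x)=\min\Big\{D(x),\ \max_{(x,y)\text{ non-dead}}\bar D(y)-1\Big\}.$$
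Dijkstra's method with integer buckets computes all positive values in decreasing order, in linear time. A node $u\in A$ is an exit exactly when some non-dead edge $(u,y)$ has $t(u)+1\le\bar D(y)$.

Form the graph of trail edges, with a new source joined to the seeds. The nodes on some trail to $v$ are its ancestors in this graph. The nodes on every trail to a given node are its dominators, and the dominator tree takes linear time [16]. We mark the dominators of all exits by climbing this tree, stopping at marked nodes. Lemma 2 now gives $X$ and $Y$. ∎

### B. Selection Algorithm

**Algorithm 1**

1. Set $\Lambda=(k+\ell+4)\ln n$ and $\Upsilon=96\Lambda/\varepsilon^2$.
2. For $\theta=1,2,4,\dots$:
   - Draw $\theta$ fresh sets by Lemma 3.
   - Choose a set $S$ of at most $k$ nodes by greedy maximum coverage.
   - If $S$ meets at least $\Upsilon$ of the sets, return $S$.

***Lemma 4:*** Let $\mu=\max_{|S|\le k}L(S)/n$, and suppose $\mu>0$. With probability at least $1-n^{-\ell}$, Algorithm 1 returns $S$ with $L(S)\ge(1-1/e-\varepsilon)n\mu$. Its expected time is $O(EPT\cdot\Upsilon/\mu)$.

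*Proof:* There are at most $n^k$ feasible sets. Fix one of them.

In a round with $\theta\mu\le\Upsilon/8$, it meets at least $\Upsilon$ samples with probability at most $(e\theta\mu/\Upsilon)^\Upsilon$. These probabilities sum to at most $2e^{-\Lambda}$. In any other round, its count differs from its mean by more than $\varepsilon\theta\mu/2$ with probability at most $2\exp(-\varepsilon^2\theta\mu/12)$. These probabilities sum to at most $4e^{-\Lambda}$.

Hence none of these events occurs for any feasible set, except with probability $6n^ke^{-\Lambda}\le n^{-\ell}$. The greedy guarantee [17] then gives
$$L(S)/n\ge(1-1/e)(1-\varepsilon/2)\mu-\varepsilon\mu/2\ge(1-1/e-\varepsilon)\mu.$$

Once $\theta\mu\ge4\Upsilon$, a maximizer of $L$ meets at least $2\Upsilon$ samples with probability at least $3/4$. In that event the round stops. Greedy coverage with buckets is linear in the sample size, so a round costs $O(\theta\cdot EPT)$ in expectation. Summing the geometric series proves the time bound. ∎

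This proves Theorem 1 for the M-S orders.

## V. Problem Solution for M-nS Case

Assume $\rho<1$. We prove that $L(S)\ge\varphi(\rho)h(S)$ for every $S$. Throughout, $S$ and $v$ are fixed.

### A. Removing Side Paths

For a path $Q$, let $w(Q)=\prod_{e\in Q}p_e$. By induction on $j$, the $j$-edge paths that end at a given node and have only non-seeds before it have total weight at most $\rho^j$.

The next lemma is a local modification argument of the kind common in percolation theory. It does not require the event $\mathcal E$ to be monotone in all edges.

***Lemma 5:*** Let $\mathcal E$ be an event. For $j\ge1$, let $\mathcal Q_j$ be a fixed family of paths of total weight at most $\rho^j$. In each realization in $\mathcal E$, declare some live members of these families *bad*.

Suppose that whenever $Q$ is bad in $\omega\in\mathcal E$ and $\omega'$ differs from $\omega$ only on $Q$, we have $\omega'\in\mathcal E$ and every path bad in $\omega'$ is bad in $\omega$. Then
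$$\Pr[\mathcal E\text{ and no path is bad}]\ge\varphi(\rho)\Pr[\mathcal E].$$

*Proof:* Let $\mathcal E_j$ be the part of $\mathcal E$ in which no member of $\mathcal Q_1,\dots,\mathcal Q_j$ is bad. Fix $Q\in\mathcal Q_j$. Consider the outcomes outside $Q$ which, with $Q$ live, give a realization in $\mathcal E_{j-1}$ with $Q$ bad. By assumption, every completion of such an outcome lies in $\mathcal E_{j-1}$. Therefore
$$\Pr[\mathcal E_{j-1},\ Q\text{ bad}]\le w(Q)\Pr[\mathcal E_{j-1}].$$
Summing over $Q$ gives $\Pr[\mathcal E_j]\ge(1-\rho^j)\Pr[\mathcal E_{j-1}]$. ∎

### B. Rival Preventing

***Lemma 6:*** $\Pr\big[\bigcup_{s\in S}\mathcal K_v(\{s\})\big]\ge\varphi(\rho)\Pr[\mathcal K_v(S)]$.

*Proof:* If $C_r^-\succ C_r$, the two events coincide. Otherwise, partition $\mathcal K_v(S)$ according to the first trail $\pi$ to $v$ in a fixed ordering of paths. Let $x_0$ be the last node of $S$ on $\pi$, followed by $x_1,\dots,x_J=v$.

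Let $\mathcal Q_j$ consist of the $j$-edge paths ending at $x_j$ whose other nodes are non-seeds outside $\pi$. Declare every live member bad. Changing a bad path leaves $\pi$ live and creates no live edge. By (T), $S$ still cuts $v\in B$, and $\pi$ is still the first trail. Thus Lemma 5 applies to each part of the partition.

Suppose no path is bad and some trail to $v$ avoids $x_0$. Let $x_j$ be its first node among $x_1,\dots,x_J$. The preceding $j$ nodes of that trail have times $t(x_0),\dots,t(x_0)+j-1$. They are non-seeds. They also lie outside $\pi$, which has just one node of each time. This is a bad path, a contradiction. Hence $\{x_0\}$ cuts $v$. ∎

### C. Ally Boosting

This case is harder, because removing a side path can change activation times, deadlines and the set of exits.

***Lemma 7:*** Let $\mathcal I$ be either the sure event or $\{v\in B\}\setminus\mathcal K_v(S)$. Then
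$$\Pr\Big[\mathcal I\cap\bigcup_{s\in S}\mathcal F_v(\{s\})\Big]\ge\varphi(\rho)\Pr[\mathcal I\cap\mathcal F_v(S)].$$

*Proof:* If $C_a^+\succ C_a$, the events coincide. Assume $C_a\succ C_a^+$.

In this proof, a *cut node* is a node of $A$ cut by $S$. An *obstacle* is a node of $B$ or an uncut node of $A$. On any trail to a cut node, all nodes from the last member of $S$ onward are cut. Otherwise we could splice in a trail that avoids $S$. Call this portion of the trail its *tail*.

*Step 1: a canonical witness.* A *witness* is a walk $x_0,\dots,x_J=v$ of non-dead edges such that $x_0\in S\cap A$ and
$$t(x_0)+j\le D(x_j)\quad\text{for every obstacle }x_j.$$
Its *arrival time* is $t(x_0)+J$. If $\mathcal F_v(S)$ holds, a witness exists: take the tail of a trail to a cut exit, followed by that exit's path to $v$.

Choose the witness with the least arrival time, then the least length, then the first position in a fixed ordering. It is a path, since deleting a loop preserves all deadlines. Let $\mathcal E_\pi$ be the event that $\mathcal I$ holds, $v\notin A$, and the chosen witness is $\pi=(x_0,\dots,x_J)$. These events are disjoint and cover $\mathcal I\cap\mathcal F_v(S)$.

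Work in $\mathcal E_\pi$ and put $\tau=t(x_0)$. Suppose a cut node $y$ reaches $x_j$ by $i\ge0$ live edges, with only cut nodes in between. Then
$$t(y)+i\ge\tau+j. \tag{2}$$
Otherwise the tail of a trail to $y$, these $i$ edges and the rest of $\pi$ would form a witness with an earlier arrival.

Let $\mathcal Q_j$ consist of the $j$-edge paths ending at $x_j$ whose other nodes are non-seeds outside $\pi$. Declare such a path bad if it is live and those other nodes are all cut. By (2), those nodes then have time at least $\tau$.

*Step 2: Lemma 5 applies.* Change the edges of a bad path. Use primes for the new realization. No edge becomes live or ceases to be dead.

All changed edges leave cut nodes. Hence all trails to nodes of $B$ survive. So do all trails that avoid $S$, since their nodes are uncut. By (T), every obstacle remains an obstacle with the same time and side, and $\mathcal I$ is preserved. Unreached nodes remain unreached, so $A'\subseteq A$ and no new node becomes cut.

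It follows that $v\notin A'$ and that every new bad path was bad before. Also, every new witness was a witness before, with an arrival time that was no later. It remains to show that $\pi$ is still a witness with the same arrival time. It is then still the chosen one.

The edges of $\pi$ are unchanged. The trails to $x_0$ survive, because their edges leave nodes of time less than $\tau$. So we need only check an $x_j$ that has become an obstacle. Such a node was cut, and (2) gives $\tau+j\le t(x_j)$. There are two cases.

- If $t'(x_j)>t(x_j)$, then $D'(x_j)\ge t(x_j)\ge\tau+j$.
- If $t'(x_j)=t(x_j)$, then $x_j$ cannot be an uncut node of $A'$, since its trail avoiding $S$ would have been a trail before. Hence $x_j\in B'$. In the original realization it was at distance $t(x_j)$ from $S_r$ and yet lay in $A$, so $C_a\succ C_R$. By (1), $D'(x_j)=t(x_j)\ge\tau+j$.

*Step 3: without bad paths, one assistant suffices.* Call $j$ *tight* if $x_j\in A$ and $t(x_j)=\tau+j$. Index 0 is tight. Every tight $x_j$ is cut, since an obstacle in $A$ has deadline $t(x_j)-1$.

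We show by induction that every trail to a tight $x_j$ contains $x_0$. This is trivial for $j=0$. For $j\ge1$, let $y_0,\dots,y_j=x_j$ be the last $j+1$ nodes of such a trail, so that $t(y_i)=\tau+i$.

The tail of this trail cannot start at any of $y_1,\dots,y_j$. That would give a shorter witness with the same arrival time. Thus all the $y_i$ are cut. Since this path is not bad, $y_i=x_l$ for some $i<j$ and some $l$.

Inequality (2) gives $l\le i$. If $l<i$, then
$$x_0,\dots,x_l,\ y_{i+1},\dots,y_j,\ x_{j+1},\dots,x_J$$
is a witness with an earlier arrival. Hence $l=i$. This index is tight, and the induction hypothesis applies to the part of the trail that ends at $x_i$.

Now take the largest tight index $j$. Since $v\notin A$, we have $j<J$. Every $l>j$ satisfies $\tau+l\le D(x_l)$:

- for obstacles, this is the witness condition;
- for unreached nodes, the deadline is infinite;
- for cut nodes, it follows from (2), because $l$ is not tight.

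Thus $x_j$ is an exit cut by $\{x_0\}$, and $\mathcal F_v(\{x_0\})$ holds by Lemma 2. Apply Lemma 5 and sum over $\pi$. ∎

*Proof of Theorem 1:* Lemma 7 with the sure event handles the terms $\mathcal F_v$. The event $\mathcal G_v(S)$ is the disjoint union of $\mathcal K_v(S)$ and $\mathcal I\cap\mathcal F_v(S)$, where $\mathcal I=\{v\in B\}\setminus\mathcal K_v(S)$. By Lemmas 6 and 7, in at least a $\varphi(\rho)$ fraction of each part some $\mathcal G_v(\{s\})$ with $s\in S$ holds.

Therefore $\gamma h\le L\le h$ for every separated order. In particular $n\mu\ge\gamma\,OPT$, and Lemma 4 gives both claims. ∎

## VI. Necessity of the Budget Factor

From here on, an edge is *sure* if $p=1$, and *boost-only* if $p=0$ and $p^+=1$. All edges that are not boost-only have $p^+=p$.

We use Sudan's theorem [18] in the following form. Given at most $\nu$ distinct pairs in $\mathbb F_q^2$ and a degree bound $d'\le\nu$, one can list in time $\operatorname{poly}(q,\nu)$ all polynomials of degree at most $d'$ that pass through at least $3\sqrt{d'\nu}$ of the pairs. There are at most $\sqrt{\nu/d'}$ of them. The last bound follows by inclusion-exclusion, since two such polynomials share at most $d'$ pairs.

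*Proof of Theorem 2:* Let $\Phi$ be a $w$-CNF formula with $N$ variables and $M=N^{O(1)}$ clauses. We build an instance whose approximate solutions contain many values of a polynomial that encodes $\Phi$.

*Step 1: the polynomial.* Put $b=\lfloor\sqrt{\kappa N/(1+\kappa)}\rfloor$. Call $N_1=b^2$ of the variables *left* and divide them into $b$ blocks of $b$ bits. The other $N_2=N-N_1\ge N_1$ variables are *right*.

Let $d=Mw2^b$. Choose a prime $q\in[N^2d,2N^2d]$, and write $\mathbb F=\mathbb F_q$ and $\mathbb H=\{0,\dots,2^b-1\}$. Then $q=2^{o(N)}$ and $q^b=2^{N_1+o(N)}$.

Identify left assignments with $\mathbb H^b$. Interpolate the truth value of each left literal by a polynomial of degree less than $2^b$ in the coordinate of its block. For a right assignment $y$, define
$$P_y(x)=\prod_{\text{clauses}}\Big(1-\prod_{\text{literals of the clause}}(1-\text{value of the literal})\Big).$$
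Let $P=\sum_y\zeta_yP_y$, with independent uniform $\zeta_y\in\mathbb F$. Its total degree is at most $d$. If $\Phi$ is unsatisfiable, $P$ vanishes on $\mathbb H^b$. Otherwise, with probability at least $1-1/q$, it does not.

Call $\xi=(x,z)\in\mathbb F^{b+1}$ *good* if $z=P(x)$. Goodness is decided by a branching program of size $2^{N_2+o(N)}$, constructible in the same time. The program runs through all $y$, clauses and literals, storing a running sum and two running products, and finally reads $z$. We view it as an acyclic graph whose edges carry tests "$\xi_i=a$". The tuple $\xi$ is good exactly when it passes all tests on some path from the start node to the accepting node.

*Step 2: the network.* Set
$$k=q^b,\qquad \eta=\frac1{N(b+1)q},\qquad \beta=\eta^{b+1}.$$
Note that $k\beta=2^{-o(N)}$. The network has the following parts.

- The ally seed has a sure edge to a *candidate* $u_\xi$ for each $\xi\in\mathbb F^{b+1}$.
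- The rival seed has an edge of probability $1-\eta$ to a *switch* $(i,a)$ for each $1\le i\le b+1$ and $a\in\mathbb F$. The switch is *free* if this edge is dead.
- A *check* for $(i,a)$ is a path of $N^2$ new nodes, each of which receives an edge of probability $\rho_0$ from that switch.
- A path from $u_\xi$ passes through one delay node, then through checks for $(1,\xi_1),\dots,(b+1,\xi_{b+1})$, and ends at the start node of the program.
- Each program edge is replaced by a path through a check for its test. The accepting node points to $\Gamma$ leaves.

All edges along these paths, and all edges to leaves, are boost-only. The number of non-leaves is $n_0=2^{N_2+o(N)}$. Take $\Gamma=\lceil Nn_0/(k\beta)\rceil$. Then
$$n=2^{N_2+o(N)},\qquad m=O(n),\qquad \rho=\rho_0,\qquad k=n^{\kappa+o(1)}.$$

*Step 3: the objective.* Except with probability $n_0(1-\rho_0)^{N^2}=o(k\beta)$, every check of a non-free switch contains a node that takes a rival state at time 2. The boosted cascade starts only at selected candidates and reaches no check before time 3. So, whatever the priority order, it passes exactly the checks of free switches.

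For a fixed $\xi$, its $b+1$ switches are all free with probability $\beta$. Given this, some other switch is free with probability at most $1/N$. If exactly the switches of $\xi$ are free and the checks work, the leaves are activated exactly when $\xi$ is selected and good.

Let $r(S)$ count the good candidates in $S$. The leaves are activated with probability $\beta r(S)+o(k\beta)$. The non-leaves contribute at most $n_0$ to $|h(S)|$. Hence, uniformly over feasible $S$,
$$h(S)=\lambda\Gamma k\beta\,\big(r(S)/k+o(1)\big).$$
There are exactly $k$ good candidates, so $OPT=n^{1-o(1)}$. For large $N$, every $\alpha$-approximate solution has $r(S)\ge\alpha k/2$.

*Step 4: decoding.* We recover $P$ on $\mathbb H^b$ from such a solution, following [15]. Choose $\tau_0\in\mathbb F\setminus\{0\}$ and $x^*\in\mathbb F^b$ uniformly. Compute $P(x^*)$ in time $2^{N_2+o(N)}$.

For each $x\in\mathbb H^b$, choose $u\in\mathbb F^b$ uniformly and set
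$$c(\tau)=x+\tau u+\tau^2u',$$
where $u'$ is determined by $c(\tau_0)=x^*$. For fixed $x$, the pair $(u,u')$ is uniform and independent of $\tau_0$. The points $c(\tau)$ with $\tau\ne0$ are therefore uniform and pairwise independent.

Collect all pairs $(\tau,z)$ with $\tau\ne0$ for which the candidate $(c(\tau),z)$ lies in $S$. By Markov's and Chebyshev's inequalities, with probability $1-o(1)$ there are at most $Nq$ pairs, and at least $\alpha q/4$ of them lie on $P\circ c$. This polynomial has degree at most $2d$, and
$$3\sqrt{2d\cdot Nq}\le3q\sqrt{2/N}\le\alpha q/4$$
for large $N$. Sudan's algorithm thus returns a list of size at most $\sqrt{Nq/(2d)}$ containing $P\circ c$.

The list is independent of $\tau_0$. The probability that a wrong member takes the value $P(x^*)$ at $\tau_0$ is at most
$$\sqrt{Nq/(2d)}\cdot\frac{2d}{q-1}=o(1).$$
So we identify $P\circ c$, and hence $P(x)$, with probability $1-o(1)$. Repeat Step 4 independently $O(N)$ times and take majorities. This recovers all values on $\mathbb H^b$ with probability $1-o(1)$.

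Construction and decoding take time $2^{N/(1+\kappa)+o(N)}$. The assumed algorithm takes expected time $2^{(1-\delta)N+o(N)}$, and we stop it at 100 times this bound. We have decided $\Phi$ with bounded error and with a saving in the exponent that is independent of $w$. This contradicts randomized SETH. ∎

## VII. Effect of Priority Settings

### A. The Threshold $\rho=1$

Densest $k$-Subgraph asks for $k$ vertices that span as many edges as possible. Manurangsi [19] proved that, under ETH, it has no polynomial-time approximation within $N^{1/(\log\log N)^c}$ on $N$-vertex graphs, for some constant $c$. Under randomized ETH, the same reduction excludes randomized algorithms.

*Proof of Theorem 3(1):* Let $H$ have $N$ vertices and $M\ge1$ edges, and let $k\ge2$. Put $J=100MN$ and $W=J^4$.

The gadget for an edge $xy$ has $J$ layers of $W$ nodes, followed by an output node. Each first-layer node receives edges of probability $1/2$ from $x$ and from $y$. Every later node receives an edge of probability $1/W$ from each node of the preceding layer.

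Let $a$ be the probability that the output is reachable from $\{x,y\}$. Let $a'$ be the probability that it is reachable from $x$ but not from $y$. We claim that
$$a\ge\frac1{2J},\qquad a'\le\frac{25}{J^2}. \tag{3}$$

Couple the backward search with a branching process having $\mathrm{Bin}(W,1/W)$ offspring. The size of its $j$th generation has second moment at most $1+j$. The coupling fails only if two individuals in one generation choose the same node. This has total probability at most $J^2/W=J^{-2}$.

Let $\psi(z)=1-(1-z/W)^W$ and $z_j=\psi^{j}(3/4)$, where powers denote iteration. Up to the coupling error, $a$ equals $z_J$ and $a'$ equals $z_J-\psi^J(1/2)$. On $[0,1]$,
$$z-z^2/2\le\psi(z)\le z-z^2/4.$$
So $1/z_j$ increases by between $1/4$ and $1$ per step, and $1/(J+2)\le z_J\le4/J$. Also $z_3\le1/2$, so
$$z_J-\psi^J(1/2)\le z_J-z_{J+3}\le\tfrac32z_J^2.$$
This proves (3).

Join one seed to every vertex of $H$ by a sure edge. Make $K=4JN(k+1)$ gadgets for every edge of $H$. Attach $\Gamma$ private leaves to each output, where $\Gamma$ is the total number of non-leaves. The resulting network has $\rho=1$.

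- If $C_r\succ C_r^-$, use a rival seed and sure edges to the leaves. Put $c_0=1-\lambda$.
- Otherwise $C_a\succ C_a^+$. Use an ally seed and boost-only edges to the leaves. Put $c_0=\lambda$.

In either case, the leaves of a gadget containing no assistant yield gain $c_0\Gamma$ exactly when its output is reached and every live path to it meets $S$. This has probability $a$, $a'$ or $0$ when two, one or none of its inputs are selected.

Let $U=S\cap V(H)$, and let $e(U)$ be the number of edges it spans. At most $k$ gadgets contain assistants, counting their leaves. The non-leaves contribute at most $c_0\Gamma$. Therefore
$$\frac{h(S)}{c_0\Gamma Ka}\le e(U)+\frac{Ma'}{a}+\frac{k+1}{Ka}\le e(U)+\frac1N.$$
Conversely, $h(U)\ge c_0\Gamma Ka\,e(U)$. For large $N$ we thus have $OPT\ge1$, and a constant ratio $\alpha$ for C²IM gives ratio $\alpha/2$ for Densest $k$-Subgraph. ∎

### B. The Remaining Three Orders

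These orders are
$$C_a^+\succ C_r^-\succ C_a\succ C_r,\qquad C_r^-\succ C_a^+\succ C_a\succ C_r,\qquad C_r^-\succ C_a^+\succ C_r\succ C_a.$$
One version of [1] lists them as non-monotone submodular and states a ratio of $1/e-\varepsilon$. A later version reclassifies them as non-submodular. We show that no constant ratio is possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

*Proof of Theorem 3(2):* We reduce from Maximum Independent Set, which is NP-hard to approximate within any constant [20]. Let $H$ have $N$ vertices, and put $k=N$ and $W=N^2$.

Each vertex $x$ receives an edge of probability $1/2$ from the rival seed. Call $x$ *hit* if this edge is live. It also has $W$ private relays. Each relay receives a sure edge from the ally seed and has an edge of probability $1/W$ to $x$.

Give $x$ a *gate* $g_x$. For the first two orders, set $g_x=x$ and $\theta=2$. For the third, let $g_x$ be a new node with a boost-only edge from $x$, and set $\theta=3$.

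Add a private sure path of $\theta$ edges from the rival seed to $g_x$. For each neighbor $y$ of $x$, add a private sure path of $\theta-1$ edges from $y$ to $g_x$. Finally, attach $\Gamma=Nn_0$ private leaves to each gate by boost-only edges, where $n_0$ is the number of non-leaves.

Every gate is active by time $\theta$. An offer from a neighbor $y$ arrives by then only if $y$ is hit. Suppose no selected relay of $x$ has a live edge to $x$. Then $g_x$ can end in $C_a^+$ only if all of the following hold:

- $x$ is selected and is not hit;
- some relay edge to $x$ is live;
- no selected neighbor of $x$ is hit.

The last condition is needed because a selected hit neighbor sends $C_r^-$, which wins the tie at the gate. If $S\subseteq V(H)$, the conditions are also sufficient, because the ally offer at the gate beats $C_r$.

Put $\beta=\frac12\big(1-(1-1/W)^W\big)\ge\frac14$ and $U=S\cap V(H)$. The expected number of live edges from selected relays is at most $k/W=1/N$. Hence
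$$\frac{h(S)}{\lambda\Gamma\beta}\le\sum_{x\in U}2^{-\deg_{H[U]}(x)}+O(1/N).$$
Conversely, an independent set $U$ satisfies $h(U)/(\lambda\Gamma\beta)\ge|U|-O(1/N)$. In particular, $OPT\ge1$ for large $N$.

By the Caro–Wei bound, the minimum-degree greedy algorithm finds an independent set in $H[U]$ of size at least
$$\sum_{x\in U}\frac1{1+\deg_{H[U]}(x)}\ \ge\ \sum_{x\in U}2^{-\deg_{H[U]}(x)}.$$
A constant ratio for C²IM therefore gives a constant ratio for Maximum Independent Set. ∎
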